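\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sR}{\mathscr R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKu}{\mathcal K_{\rm u}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
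\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Infinite Horizon Mean-Field Linear Quadratic Problems with Jumps:\\ the Exact Range of Exponential Weights for the Hamiltonian System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Hamiltonian system of an infinite horizon mean-field linear quadratic problem with jumps and weight $e^{2Ks}$. The coefficients are deterministic, bounded and time-varying, the running cost is nonnegative, and the control weight is uniformly positive. Wei, Xu and Yu proved that the system is well posed when $K$ lies in a certain bounded interval and below a dissipativity constant. We show that it is well posed, uniformly in the initial time, exactly when $K$ lies below a stabilizability threshold and outside a compact set $\Sigma$, which records the growth rates of cost-free motions. Any compact set can occur as $\Sigma$. In state dimension $n$, however, $\Sigma$ consists of at most $2n$ intervals for almost periodic coefficients and of at most $2n$ points for periodic ones. For almost every realization of stationary ergodic coefficients we also determine all $K$ for which the system is uniquely solvable, whether or not a uniform estimate holds. They form a nonrandom interval $(-\infty,K_\nu^*)$ with at most $2n$ nonrandom points removed. The number $2n$ is sharp. No dissipativity or detectability is assumed.
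\end{abstract}

\noindent\textbf{Keywords:} infinite horizon, mean-field FBSDE with jumps, linear-quadratic, dichotomy spectrum, Lyapunov exponent

\noindent\textbf{AMS Mathematics Subject Classification.} 93E20, 60H10, 49N10, 37H15

\section{Introduction}

This paper asks for which exponential weights the Hamiltonian system of an infinite horizon linear quadratic (LQ) problem can be solved. The framework is that of Wei, Xu and Yu \cite{WXY}. The filtration $\mathbb F$ of the complete probability space $(\Omega,\mathcal F,\mathbb P)$ is the augmented filtration of the following independent noises:

(i) a Brownian motion $(W_1,\dots,W_d)$, with $d\ge1$;

(ii) Poisson random measures $\mu_1,\dots,\mu_l$ on $\R^+\times E$, where $E=\R^l\setminus\{0\}$, with L\'evy measures $\rho_j$ and compensated measures $\widetilde\mu_j$.

For an initial pair $(t,x_t)\in[0,\infty)\times L^2_{\mathcal F_t}(\Omega;\R^n)$ and an $\R^m$-valued control $u$, the state solves
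\begin{equation}\label{state}
\left\{\begin{aligned}
\mathrm dx={}&(Ax+\bar A\E x+Bu+\bar B\E u)\dd s+\sum_{i=1}^d(C_ix+\bar C_i\E x+D_iu+\bar D_i\E u)\dd W_i\\
&+\sum_{j=1}^l\int_E(M_jx+\bar M_j\E x+N_ju+\bar N_j\E u)\,\widetilde\mu_j(\mathrm ds,\mathrm de),\qquad s\ge t,\\
x(t)={}&x_t .
\end{aligned}\right.
\end{equation}
Stochastic integrands are always taken in their predictable versions. For $K\in\R$ the cost is
\begin{equation}\label{cost}
\begin{aligned}
J^K(t,x_t;u)=\frac12\E\int_t^\infty e^{2Ks}\Big(&\la Qx,x\ra+2\la Sx,u\ra+\la Ru,u\ra\\
&+\la\bar Q\E x,\E x\ra+2\la\bar S\E x,\E u\ra+\la\bar R\E u,\E u\ra\Big)\dd s .
\end{aligned}
\end{equation}
Throughout, as in \cite{WXY}, the coefficients are bounded deterministic functions of time, and the weights satisfy the positivity condition (PD) of Section 2. Let $L^{2,K}$ be the space of progressively measurable processes $\varphi$ with $\E\int_t^\infty e^{2Ks}|\varphi|^2\dd s<\infty$. We call $u$ \emph{$K$-admissible} if both $u$ and $x$ belong to $L^{2,K}$.

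\medskip
\textbf{Problem (MF-LQ).} Given $(t,x_t)$, minimize $J^K(t,x_t;\cdot)$ over the $K$-admissible controls.

\medskip
The Hamiltonian system of this problem is the fully coupled mean-field forward-backward stochastic differential equation (FBSDE) \eqref{Ham} below. Let $\cK$ be the set of $K$ for which it has a unique solution in $L^{2,K}$ for every initial pair. Let $\cKu\subset\cK$ be the set of $K$ for which, in addition, the solution is bounded in terms of $x_t$ uniformly in $t$. The main result of \cite{WXY}, Propositions 3.8 and 3.9 there, is that for some $\mathbf k>0$,
\begin{equation}\label{window}
\Big[\frac{\widetilde\kappa_1-\widetilde\kappa_2}2,\ \frac{\widetilde\kappa_1-\widetilde\kappa_2}2+\mathbf k\Big)\cap(-\infty,\widetilde\kappa)\ \subset\ \cKu .
\end{equation}
Here $\widetilde\kappa_1,\widetilde\kappa_2,\widetilde\kappa$ are the dissipativity constants in \eqref{kappa}. The set on the left may be empty.

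The proof of \eqref{window} uses the method of continuation, following Wei and Yu \cite{WY}. With the same method, Hua and Luo \cite{HL} treat convex Brownian McKean--Vlasov control problems without a lower bound on $K$, but $K$ must still lie below a dissipativity constant. For constant or regime-switching coefficients, dissipativity can be replaced by stabilizability; see \cite{HLY,SY,MWY}, and \cite{SYZ} for recent stabilizability criteria. Time-varying stochastic Riccati equations are studied in \cite{DMS}. Stationary coefficients are considered in \cite{GT} and, in discrete time, by Bougerol \cite{Bou}. For deterministic nonautonomous Hamiltonian systems we refer to \cite{JONNF}. We know of no earlier description of $\cK$ or $\cKu$ for time-varying coefficients. We obtain three results.

First, for arbitrary bounded coefficients (Theorem \ref{T-general}),
\[
\cKu=(-\infty,K^*)\setminus\Sigma .
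\]
Here $K^*\in(-\infty,\infty]$ is the threshold of uniform stabilizability. The set $\Sigma$ is compact, and is defined by the growth rates of the second moments that produce no cost in the limit systems at time $+\infty$. In particular, $\cKu$ always contains the whole half-line $(-\infty,\widetilde\kappa)$.

Second, we describe the shape of $\Sigma$. Without further assumptions it can be any compact set, for instance a Cantor set (Example \ref{E-compact}). For almost periodic coefficients it is a union of at most $2n$ intervals, and for periodic coefficients it has at most $2n$ points (Theorem \ref{T-recurrent}).

The third result, which is the main one, concerns solvability when no uniform estimate is available. For almost every realization of bounded stationary ergodic coefficients (Theorem \ref{T-ergodic}),
\[
\cK=(-\infty,K_\nu^*)\setminus\Sigma_\nu,\qquad \#\Sigma_\nu\le 2n ,
\]
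where the stabilizability threshold $K^*_\nu$ and the set $\Sigma_\nu$ do not depend on the realization. A single null set serves for all $K$. In Example \ref{E-telegraph}, \eqref{window} gives no value of $K$, while $\cKu=\R\setminus[-1,1]$ and $\cK=\R\setminus\{0\}$. The bound $2n$ is attained in the second and third results.

The model for these statements is the classical fact that a deterministic algebraic Riccati equation with nonnegative weights has a stabilizing solution exactly when the system is stabilizable and has no unobservable mode on the imaginary axis \cite{LR}. For stochastic systems with constant coefficients, modes are replaced by nonnegative eigenvectors of the second-moment operator \cite{Damm,ZZC}. From Sacker and Sell \cite{SS} we borrow the use of limit systems and the counting of spectral intervals by dimensions; a mean-square version for uncontrolled mean-field equations is in \cite{DRK}. The ergodic theorem needs a different argument, because the Riccati solution may be unbounded and the cost may fail to control the state. We apply Oseledets' theorem to an auxiliary problem with more controls, and transfer the conclusion by a Lyapunov function that works for an interval of weights.

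Section 2 reduces the Hamiltonian system to a Riccati equation. Section 3 proves the three results and ends with examples, the last of which corrects a non-existence claim in \cite{WXY}.

\section{Preliminaries}

The letters $c,C$ denote positive constants that may change from line to line. For a random vector $\eta$ put $\|\eta\|^2=\E|\eta|^2$. Following Yong \cite{Yong}, we split $\eta$ into $\eta^{(1)}=\eta-\E\eta$ and $\eta^{(2)}=\E\eta$, and for each coefficient $\Gamma$ we put $\Gamma^1=\Gamma$ and $\Gamma^2=\Gamma+\bar\Gamma$. A pair of matrices acts on random vectors by
\[
(\Gamma^1,\Gamma^2)\,\eta:=\Gamma^1\eta^{(1)}+\Gamma^2\eta^{(2)} .
\]
Products, transposes, inverses and inequalities of pairs are understood componentwise. The following two conditions are in force throughout.

\medskip\noindent\textbf{Assumption (H).} All coefficients are deterministic and Borel measurable. The functions $M_j,\bar M_j,N_j,\bar N_j$ are bounded from $[0,\infty)$ into $L^2(\rho_j)$, the other coefficients are bounded, and $Q,\bar Q,R,\bar R$ are symmetric.

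\medskip\noindent\textbf{Condition (PD).} For $\iota=1,2$, we have $R^\iota\ge cI$ and $Q^\iota-(S^\iota)^\top(R^\iota)^{-1}S^\iota\ge0$.

\subsection{The Hamiltonian system}

We treat the two noises together. Let $\mathsf E$ be the disjoint union of $\{1,\dots,d\}$ and $l$ copies of $E$. Let $\pi$ be the measure on $\mathsf E$ formed by counting measure and $\rho_1,\dots,\rho_l$, and let $\mathsf M$ be the martingale measure formed by the $W_i$ and the $\widetilde\mu_j$. The coefficients $C_i^\iota,M_j^\iota$ then form one function $\mathbf C^\iota(s,\cdot)\in L^2(\pi)$, and $D_i^\iota,N_j^\iota$ form one function $\sD^\iota(s,\cdot)$.

As in \cite{WY,WXY}, the substitution $v=u+\sum_\iota(R^\iota)^{-1}S^\iota x^{(\iota)}$ removes the cross terms. It preserves admissibility. Define pairs by $\sB^\iota=B^\iota$, $\sR^\iota=R^\iota$ and
\[
\sA^\iota=A^\iota-B^\iota(R^\iota)^{-1}S^\iota,\quad
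\sC^\iota=\mathbf C^\iota-\sD^\iota(R^\iota)^{-1}S^\iota,\quad
\sQ^\iota=Q^\iota-(S^\iota)^\top(R^\iota)^{-1}S^\iota .
\]
Then \eqref{state} becomes the first equation in \eqref{Ham} below, and
\[
2J^K=\int_t^\infty e^{2Ks}\ell\dd s,\qquad \ell:=\E\la\sQ x,x\ra+\E\la\sR v,v\ra .
\]
The Hamiltonian system of \cite{WXY}, with $Z$ standing for the pair $(z,k)$ used there, is
\begin{equation}\label{Ham}
\left\{\begin{aligned}
\mathrm dx&=(\sA x+\sB v)\dd s+\int_{\mathsf E}(\sC x+\sD v)\,\mathsf M(\mathrm ds,\mathrm de),\qquad x(t)=x_t,\\
\mathrm dy&=-\Big(2Ky+\sA^\top y+\int\sC^\top Z\dd\pi+\sQ x\Big)\dd s+\int_{\mathsf E}Z\,\mathsf M(\mathrm ds,\mathrm de),\\
v&=-\sR^{-1}\Big(\sB^\top y+\int\sD^\top Z\dd\pi\Big).
\end{aligned}\right.
\end{equation}
A \emph{solution} is a process $\theta=(x,y,Z)\in L^{2,K}$, with $Z$ measured in $L^2(\pi)$, that satisfies \eqref{Ham} on every bounded subinterval of $[t,\infty)$.

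\begin{definition}
We write $K\in\cK$ if \eqref{Ham} has exactly one solution for each initial pair. We write $K\in\cKu$ if, moreover, there is $C$ independent of the initial pair such that
\begin{equation}\label{est}
\|y(t)\|^2+\int_t^\infty e^{2K(s-t)}\|\theta(s)\|^2\dd s\le C\|x_t\|^2 .
\end{equation}
The state equation is \emph{$K$-stabilizable} if each initial pair has a $K$-admissible control. It is \emph{uniformly $K$-stabilizable} if these controls can be chosen so that $\int_t^\infty e^{2K(s-t)}(\|x\|^2+\|v\|^2)\dd s\le C\|x_t\|^2$, with $C$ independent of the initial pair.
\end{definition}

Both kinds of stabilizability persist when $K$ decreases, and they are unchanged if $v$ is replaced by $u$. The constants in \eqref{window} are $\widetilde\kappa=\min\{\widetilde\kappa_1,\widetilde\kappa_2\}$ and
\begin{equation}\label{kappa}
\begin{aligned}
\widetilde\kappa_1&=-\tfrac12\sup_{s\ge0}\lambda_{\max}\big(\sA^2+(\sA^2)^\top\big),\\
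\widetilde\kappa_2&=-\tfrac12\sup_{s\ge0}\lambda_{\max}\Big(\sA^1+(\sA^1)^\top+\int(\sC^1)^\top\sC^1\dd\pi\Big).
\end{aligned}
\end{equation}
We define $\kappa$ in the same way from $A^\iota,\mathbf C^\iota$. For $K<\kappa$, every $u\in L^{2,K}$ is admissible \cite[Lemma 2.2]{WXY}, so Problem (MF-LQ) is then the problem posed in \cite{WXY}.

Multiplying $(x,v,y,Z)$ by $e^{K_0s}$ replaces $\sA$ by $\sA+K_0I$ and $K$ by $K-K_0$. In proofs we may therefore assume that a given weight is $0$.

\subsection{Second moments}

Let $\V=\mathbb S^n\times\mathbb S^n$, where $\mathbb S^n$ is the space of symmetric matrices, with inner product $\la P,X\ra=\tr(P^1X^1)+\tr(P^2X^2)$. Let $\V_+$ be the cone of nonnegative pairs. Put $I=(I,I)$ and $\tr X=\la I,X\ra$. On $\V_+$, the quantities $\tr X$ and $|X|$ are comparable. For a random vector $\eta$ put
\[
[\eta]=\big(\E\,\eta^{(1)}(\eta^{(1)})^\top,\ \eta^{(2)}(\eta^{(2)})^\top\big),\qquad\text{so that}\quad \la P,[\eta]\ra=\E\la P\eta,\eta\ra .
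\]
If $t>0$, each element of $\V_+$ is a finite sum of pairs $[\eta]$ with $\eta\in L^2_{\mathcal F_t}$: use $\eta=a$ and $\eta=aW_1(t)$ with $a\in\R^n$, as in \cite[Lemma 3.1]{SYZ}. So inequalities between continuous $\V$-valued functions of $t$ can be tested on initial pairs.

Define operators $\cL(s),\cN(s)$ on $\V$ by
\[
\cL X=\sA X+X\sA^\top+\cN X,\qquad \cN X=\Big(\sum_{\iota=1}^2\int\sC^\iota X^\iota(\sC^\iota)^\top\dd\pi,\ 0\Big).
\]
With $P^\circ=(P^1,P^1)$, the adjoint is $\cL^*P=P\sA+\sA^\top P+\int\sC^\top P^\circ\sC\dd\pi$. By It\^o's formula, for every locally square integrable control,
\begin{equation}\label{moment}
\frac{\mathrm d}{\mathrm ds}[x]=\cL[x]+F,\qquad |F|\le C\big(\|x\|\,\|v\|+\|v\|^2\big).
\end{equation}
If $v$ is $0$-admissible, then $[x]$ and its derivative are integrable, so $[x(s)]\to0$ as $s\to\infty$.

For a locally bounded pair $\Theta(\cdot)$ of $m\times n$ matrices, let $\cL_\Theta,\cN_\Theta$ be obtained by replacing $\sA,\sC$ with $\sA+\sB\Theta$, $\sC+\sD\Theta$. Let $\Phi_\Theta(s,r)$ be the evolution operator of $\dot X=\cL_\Theta X$. Under the feedback $v=\Theta x$ we have $[x(s)]=\Phi_\Theta(s,t)[x_t]$. This evolution is \emph{positive}, meaning that it preserves $\V_+$ for $s\ge r$. Indeed, $\cL_\Theta-\cN_\Theta$ generates congruences and $\cN_\Theta$ preserves $\V_+$, so every term of the perturbation series preserves $\V_+$. The same holds for $\cL_\Theta+\delta\cN_\Theta$ with $\delta\ge0$. We also note that
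\begin{equation}\label{same}
X\in\V_+,\ \ \la\Theta^\top\Theta,X\ra=0\quad\Longrightarrow\quad \Theta X=0\quad\Longrightarrow\quad\cL_\Theta X=\cL X .
\end{equation}

\begin{lemma}\label{L-count}
Let $\Psi$ be a positive evolution on $\V$ with bounded generator. Then the function $\chi(X)=\limsup_{s\to\infty}s^{-1}\log|\Psi(s,0)X|$ takes at most $2n$ values on $\V_+\setminus\{0\}$.
\end{lemma}

\begin{proof}
We have $\tr\Psi(s,0)X=\la\Gamma(s),X\ra$ with $\Gamma(s)=\Psi(s,0)^*I\ge0$. For $\iota=1,2$, the sublevel sets of $a\mapsto\limsup s^{-1}\log\la\Gamma^\iota(s)a,a\ra$ are nested subspaces of $\R^n$. So each of these two functions takes at most $n$ values on $\R^n\setminus\{0\}$. Diagonalizing $X^1$ and $X^2$ shows that $\chi(X)$ is the maximum of some of these values.
\end{proof}

\subsection{The Riccati equation}

The arguments of this subsection are standard in LQ theory; compare \cite{HLY,SY}. We give them because we need solutions that are only locally bounded. Put
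\[
\sR_P=\sR+\int\sD^\top P^\circ\sD\dd\pi,\qquad \Theta(P)=-\sR_P^{-1}\Big(\sB^\top P+\int\sD^\top P^\circ\sC\dd\pi\Big).
\]
For $P\ge0$ we have $\sR_P\ge cI$ and $|\Theta(P)|\le C|P|$. For $\e\in[0,1]$, the Riccati equation has the following two equivalent forms, in which $\Theta=\Theta(P)$:
\begin{align}
\dot P+\cL^*P+2KP+\sQ+\e I&=\Theta^\top\sR_P\Theta,\label{Ric}\\
\dot P+\cL_\Theta^*P+2KP+\sQ+\e I&=-\Theta^\top\sR\Theta.\label{Ric2}
\end{align}
If $P$ is a solution, It\^o's formula gives, for every locally square integrable control,
\begin{equation}\label{square}
e^{-2Ks}\frac{\mathrm d}{\mathrm ds}\big(e^{2Ks}\la P,[x]\ra\big)=-\ell-\e\|x\|^2+\E\la\sR_P(v-\Theta x),v-\Theta x\ra .
\end{equation}
Taking traces in \eqref{Ric} shows that every nonnegative solution satisfies
\begin{equation}\label{back}
\frac{\mathrm d}{\mathrm ds}(1+\tr P)\ge-C(1+\tr P).
\end{equation}

\begin{lemma}\label{L-Ric}
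Let the state equation be $K$-stabilizable. For $\e\in[0,1]$, equation \eqref{Ric} has a locally Lipschitz solution $P_{K,\e}:[0,\infty)\to\V_+$ such that
\begin{equation}\label{value}
\la P_{K,\e}(t),[x_t]\ra=\inf_{v\ K\text{-admissible}}\int_t^\infty e^{2K(s-t)}\big(\ell+\e\|x\|^2\big)\dd s .
\end{equation}
It is nondecreasing in $K$, and $P_{K,\e}\downarrow P_K:=P_{K,0}$ as $\e\downarrow0$. Any minimizer in \eqref{value} satisfies $v=\Theta(P_{K,\e})x$, and a minimizer exists if $\e>0$. For $\e=1$ and $s\ge t$, the minimizer satisfies
\begin{equation}\label{tail}
\int_s^\infty e^{2K(r-t)}\big(\|x\|^2+\|v\|^2\big)\dd r\le C\la P_{K,1}(t),[x_t]\ra\exp\Big(-\int_t^s\frac{\mathrm dr}{1+\tr P_{K,1}(r)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $K=0$, and first let $\e>0$. Solve \eqref{Ric} backward from $P^T(T)=0$. As long as $\sR_{P^T}\ge\frac12\sR$, identity \eqref{square} shows that $\la P^T(t),[x_t]\ra$ is the minimum of $\int_t^T(\ell+\e\|x\|^2)\dd s$. Hence $P^T$ is nonnegative and is bounded by the cost of $v=0$. It therefore exists on $[0,T]$, and it increases with $T$.

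Stabilizability gives $\sup_T|P^T(t)|<\infty$ for each $t>0$. By \eqref{back}, this bound is locally uniform on $[0,\infty)$. So $P^T$ increases to a solution $P_{0,\e}$. Every control costs at least $\la P_{0,\e}(t),[x_t]\ra$. By \eqref{square}, the feedback $\Theta(P_{0,\e})$ costs at most this amount. Since $\e>0$, it is admissible, and hence optimal.

The infima over $\e$ and over $v$ commute. So the decreasing limit $P_{0,0}$ satisfies \eqref{value}, and it solves \eqref{Ric} by dominated convergence. Monotonicity in $K$ follows from \eqref{value}.

Now let $\e\ge0$ and $P=P_{0,\e}$, and let $v$ be a minimizer. Its restriction to $[T,\infty)$ is admissible, so \eqref{value} and \eqref{square} give
\begin{align*}
\la P(t),[x_t]\ra&\ge\int_t^T(\ell+\e\|x\|^2)\dd s+\la P(T),[x(T)]\ra\\
&\ge\la P(t),[x_t]\ra+c\int_t^T\|v-\Theta(P)x\|^2\dd s .
\end{align*}
Thus $v=\Theta(P)x$. Finally, for $\e=1$ the function $V=\la P,[x]\ra$ satisfies both $-\dot V\ge c(\|x\|^2+\|v\|^2)$ and $-\dot V\ge V/(1+\tr P)$. These two inequalities give \eqref{tail}.
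\end{proof}

\begin{remark}\label{R-ode}
The proof shows that $K$-stabilizability is equivalent to $\sup_T|P^T(j)|<\infty$ for all large integers $j$, with $\e=1$. It also constructs $P_{K,\e}$ by solving ordinary differential equations and taking monotone limits. Hence stabilizability and $P_{K,\e}$ depend measurably on parameters and are compatible with translations of time. Uniform $K$-stabilizability is equivalent to boundedness of $P_{K,1}$.
\end{remark}

\begin{lemma}\label{L-Ham}
{\rm(i)} Let $K\in\cK$. Then the state equation is $K$-stabilizable. The control in \eqref{Ham} is the unique optimal control of Problem (MF-LQ), and it satisfies $v=\Theta x$ with $\Theta=\Theta(P_K)$. Moreover,
\begin{equation}\label{G}
G(t):=\int_t^\infty e^{2K(s-t)}\Phi_\Theta(s,t)^*I\dd s\quad\text{is finite, and}\quad \dot G+\cL_\Theta^*G+2KG+I=0 .
\end{equation}

{\rm(ii)} Let the state equation be $K$-stabilizable. Suppose that, for every initial pair, the state under the feedback $\Theta=\Theta(P_K)$ satisfies $\int_t^\infty e^{2Ks}(1+|P_K|)^4\|x\|^2\dd s<\infty$. Then $K\in\cK$, and the solution is given by
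\begin{equation}\label{decouple}
y=P_Kx,\qquad Z=P_K^\circ(\sC+\sD\Theta)x .
\end{equation}
\end{lemma}

\begin{proof}
Assume $K=0$. Let $\theta$ solve \eqref{Ham}, and let $(x',v')$ be an admissible pair starting at a time $r\ge t$. The function $\E\la y,x'\ra$ is integrable on $[r,\infty)$. By It\^o's formula, its derivative is $-\E(\la\sQ x,x'\ra+\la\sR v,v'\ra)$. Therefore
\begin{equation}\label{dual}
\E\la y(r),x'(r)\ra=\E\int_r^\infty\big(\la\sQ x,x'\ra+\la\sR v,v'\ra\big)\dd s .
\end{equation}

(i) The control in \eqref{Ham} is admissible. Taking $r=t$ and $x'(t)=0$ in \eqref{dual} shows that the first variation of the convex cost vanishes. So $v$ is optimal, and Lemma \ref{L-Ric} gives uniqueness and $v=\Theta x$. Thus $\Phi_\Theta(\cdot,1)[\eta]$ is integrable for every $\eta\in L^2_{\mathcal F_1}$. Since the pairs $[\eta]$ span $\V$, the function $|\Phi_\Theta(\cdot,1)|$ is integrable, and \eqref{G} follows.

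(ii) Define $y,Z$ by \eqref{decouple}. They belong to $L^{2,0}$ by assumption. The third equation of \eqref{Ham} follows from the definition of $\Theta$. By \eqref{Ric},
\[
\dot P_0x+P_0(\sA x+\sB v)=-\Big(\sA^\top P_0x+\int\sC^\top P_0^\circ(\sC x+\sD v)\dd\pi+\sQ x\Big),
\]
which gives the second equation.

For uniqueness, let $\theta$ be a solution with $x_t=0$. Taking $(x',v')=(x,v)$ in \eqref{dual} gives $v=0$, and hence $x=0$. By stabilizability, $x'(r)$ in \eqref{dual} can be any element of $L^2_{\mathcal F_r}$. So $y=0$, and then $Z=0$.
\end{proof}

\section{The Range of Weights for the Hamiltonian System}

Apart from a lack of stabilizability, the obstruction to solving \eqref{Ham} comes from second moments that the cost does not see.

\begin{definition}
Let $h=(\cL_h,\sQ_h)$ be a pair of bounded functions on $\R$, with values in the operators on $\V$ and in $\V_+$, respectively. A \emph{hidden orbit} of $h$ is a function $X:\R\to\V_+\setminus\{0\}$ that solves $\dot X=\cL_hX$ and satisfies $\la\sQ_h,X\ra=0$ a.e.\ on $\R$.
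\end{definition}

\subsection{The case of arbitrary bounded coefficients}

Extend $(\cL,\sQ)$ by zero to negative times. Let $\cH$ be the set of weak$^*$ limit points in $L^\infty(\R)$ of the translates $(\cL,\sQ)(r+\cdot)$ as $r\to+\infty$. This set is compact, metrizable and invariant under translations.

If uniformly bounded generators converge weakly$^*$ and the initial values converge, then the solutions converge locally uniformly, by the Arzel\`a--Ascoli theorem and uniqueness. In particular, $\cL_h$ generates a positive evolution for each $h\in\cH$. Define
\begin{align*}
\Sigma&=\Big\{K:\ \text{some $h\in\cH$ has a hidden orbit $X$ with }\sup_{s\in\R}e^{2Ks}|X(s)|<\infty\Big\},\\
K^*&=\sup\{K:\ \text{the state equation is uniformly $K$-stabilizable}\}.
\end{align*}
We start with an a priori estimate.

\begin{lemma}\label{L-apriori}
Let $K\notin\Sigma$. There are $C,\gamma>0$ with the following property. Let either $h\in\cH$ and $a<b$, or $h=(\cL,\sQ)$ and $0\le a<b$. Let $X:[a,b]\to\V_+$ be absolutely continuous, and put $f=|\dot X-\cL_hX-2KX|+\la\sQ_h,X\ra$. Then, for $s\in[a,b]$,
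\begin{equation}\label{green}
|X(s)|\le C\Big(e^{-\gamma(s-a)}|X(a)|+e^{-\gamma(b-s)}|X(b)|+\int_a^be^{-\gamma|s-r|}f(r)\dd r\Big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $K=0$. We first claim that there is $C_0$ such that, for all such data,
\begin{equation}\label{sup}
\max_{[a,b]}|X|\le C_0\Big(|X(a)|+|X(b)|+\sup_r\int_{[r,r+1]\cap[a,b]}f\Big).
\end{equation}
Otherwise there are $h_j,a_j,b_j,X_j$ and $s_j$ such that $\max|X_j|=|X_j(s_j)|=1$ and the bracket in \eqref{sup} tends to $0$. Gronwall's inequality, applied from each endpoint, gives $s_j-a_j\to\infty$ and $b_j-s_j\to\infty$. In particular, $s_j\to\infty$ along the indices with $h_j=(\cL,\sQ)$. So, along a subsequence, $h_j(s_j+\cdot)$ converges to some $h\in\cH$, and $X_j(s_j)$ converges.

On bounded intervals, $X_j(s_j+\cdot)$ differs by $o(1)$ from the solution of the translated homogeneous equation with the same value at $0$. Hence it converges locally uniformly to a solution $X:\R\to\V_+$ of $\dot X=\cL_hX$ with $|X|\le|X(0)|=1$. The integral of $\la\sQ_h,X\ra$ over any bounded interval is $0$. So $X$ is a bounded hidden orbit, contrary to $0\notin\Sigma$. This proves \eqref{sup}.

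Now apply \eqref{sup} to $\widetilde X(r)=e^{-\gamma|r-s|}X(r)$ with $\gamma=1/(2C_0)$. The corresponding function $\widetilde f$ is at most $e^{-\gamma|r-s|}f+\gamma|\widetilde X|$. The last term is absorbed by the left side, and \eqref{green} follows.
\end{proof}

\begin{theorem}\label{T-general}
Assume {\rm(H)} and {\rm(PD)}. Then $\Sigma$ is compact, and
\[
\cKu=(-\infty,K^*)\setminus\Sigma .
\]
Moreover, $K^*\ge\max\{\kappa,\widetilde\kappa\}$ and $\Sigma\subset[\widetilde\kappa,\infty)$. In particular, $(-\infty,\widetilde\kappa)\subset\cKu$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Suppose that $0<K^*$ and $0\notin\Sigma$. For an admissible pair, apply \eqref{green} to $X=[x]$ with $a=t$, let $b\to\infty$, and integrate in $s$. By \eqref{moment} and Young's inequality,
\begin{equation}\label{coercive}
\int_t^\infty\|x\|^2\dd s\le C\Big(\|x_t\|^2+\int_t^\infty\ell\dd s\Big).
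\end{equation}
Let $x_\e$ be the optimal state in \eqref{value} for $0<\e\le1$. Since $P_{0,\e}\le P_{0,1}$ and $P_{0,1}$ is bounded, \eqref{coercive} gives $\int_t^\infty\|x_\e\|^2\dd s\le C\|x_t\|^2$, with $C$ independent of $\e$ and $t$.

As $\e\downarrow0$, the feedbacks $\Theta(P_{0,\e})$ converge boundedly to $\Theta(P_0)$. So $[x_\e]$ converges pointwise to the second moment of the state under $\Theta(P_0)$. By Fatou's lemma, this state satisfies the same bound. Lemma \ref{L-Ham}(ii) gives $0\in\cK$, and \eqref{decouple} gives \eqref{est}.

\emph{Necessity.} Suppose that $0\in\cKu$. By \eqref{est}, the state equation is uniformly $0$-stabilizable. So $P_{0,1}$ is bounded, and \eqref{tail} gives uniform $K$-stabilizability for some $K>0$. Thus $K^*>0$.

The functions $P=P_0$ and $\Theta=\Theta(P)$ are bounded. The function $G$ of \eqref{G} is also bounded, because $\la G(t),[x_t]\ra=\int_t^\infty\|x\|^2\dd s$. Each term of $\cL^*G-\cL^*_\Theta G$ has a factor $\Theta$ on the right or $\Theta^\top$ on the left. Hence $\cL^*G\le\cL_\Theta^*G+\frac12I+C\Theta^\top\Theta$. For small $\delta>0$, the function $U=P-\delta G$ therefore satisfies
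\[
\dot U+\cL^*U+\sQ\ge\Theta^\top\sR_P\Theta+\delta\big(\tfrac12I-C\Theta^\top\Theta\big)\ge\tfrac\delta2I .
\]
Since $U$ is bounded and Lipschitz, we can pass to limits of its translates. For each $h\in\cH$ we obtain a bounded Lipschitz function $U_h$ on $\R$ with $\dot U_h+\cL_h^*U_h+\sQ_h\ge\frac\delta2I$.

Suppose that $h$ has a bounded hidden orbit $X$. Then $\la U_h,X\ra$ is bounded, and its derivative is at least $\frac\delta2\tr X>0$. So $X$ is integrable on $\R$. Being Lipschitz, it tends to $0$ at $\pm\infty$. The strictly increasing function $\la U_h,X\ra$ then tends to $0$ at both ends, which is impossible. Hence $0\notin\Sigma$.

\emph{Compactness.} Along a hidden orbit, the derivative of $\log|X|$ is bounded by $\sup|\cL|$. So $\Sigma$ is bounded. Let $K\notin\Sigma$ and $|K'-K|<\gamma/2$, and suppose that $X$ is a hidden orbit with $e^{2K's}X$ bounded. Applying \eqref{green} to $e^{2Ks}X$ and letting $a\to-\infty$, $b\to\infty$ gives $X=0$, a contradiction. So $\Sigma$ is closed.

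\emph{The bounds.} Let $K<\widetilde\kappa$, and let $H=(I,\alpha I)$ with $\alpha$ large. By \eqref{kappa}, $\cL^*H+2KH\le-cH$. So $v=0$ is uniformly $K$-stabilizing. The inequality also holds for each $\cL_h$, and it forces $e^{2Ks}\la H,X(s)\ra\to\infty$ as $s\to-\infty$ along every hidden orbit. Thus $K\notin\Sigma$. The same computation with $u=0$ gives $K^*\ge\kappa$.
\end{proof}

For example, if $\sQ\ge cI$, then there are no hidden orbits and $\cKu=(-\infty,K^*)$.

\subsection{The case of recurrent coefficients}

A \emph{minimal set} in $\cH$ is a nonempty closed translation invariant subset that contains no smaller one. If the coefficients are almost periodic in Bohr's sense (the jump coefficients as $L^2(\rho_j)$-valued functions), then $\cH$ itself is minimal.

\begin{theorem}\label{T-recurrent}
Assume {\rm(H)} and {\rm(PD)}.

{\rm(i)} If $\cH$ contains only one minimal set, in particular if the coefficients are almost periodic, then $\Sigma$ is a union of at most $2n$ compact intervals, some of which may be points. Hence $\cKu$ is a union of at most $2n+1$ open intervals.

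{\rm(ii)} If the coefficients have a common period, then $\Sigma$ has at most $2n$ points and $\cK=\cKu$.

{\rm(iii)} If the coefficients are constant, then $K\in\Sigma$ if and only if $\cL X=-2KX$ and $\la\sQ,X\ra=0$ for some $X\in\V_+\setminus\{0\}$.
\end{theorem}

\begin{proof}
(i) Suppose that the compact set $\Sigma$ has more than $2n$ components. Then there are numbers
\[
K_0<\sigma_1<K_1<\dots<\sigma_{2n+1}<K_{2n+1},\qquad \sigma_i\in\Sigma,\quad K_i\notin\Sigma .
\]
Fix $h_0$ in the minimal set. For a given $i$, some $h\in\cH$ has a hidden orbit $X$ with $e^{2\sigma_is}X$ bounded. Apply \eqref{green} to $e^{2K_{i-1}s}X$, letting the right endpoint tend to $\infty$. Apply it also to $e^{2K_is}X$, letting the left endpoint tend to $-\infty$. For some $C,\gamma>0$ we obtain
\begin{equation}\label{pinch}
C^{-1}e^{(-2K_i+\gamma)(b-a)}\le\frac{|X(b)|}{|X(a)|}\le Ce^{(-2K_{i-1}-\gamma)(b-a)}\qquad\text{for all }a\le b .
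\end{equation}
The closure of the set of translates of $h$ contains a minimal set, so $h(r_j+\cdot)\to h_0$ for some sequence $r_j$. A subsequence of $X(r_j+\cdot)/|X(r_j)|$ converges to a hidden orbit of $h_0$, which also satisfies \eqref{pinch}. Its upper exponent lies in $(-2K_i,-2K_{i-1})$. These $2n+1$ intervals are disjoint, which contradicts Lemma \ref{L-count} for $\cL_{h_0}$.

(ii) Let $p$ be the period. Then $\cH$ consists of the translates of one periodic pair. If $K\in\Sigma$, then $e^{-2Kp}$ is the modulus of a Floquet multiplier of $\cL$. So $\Sigma$ is finite, and (i) bounds its size. If $K\in\cK$, the functions $P_K$ and $G$ of Lemma \ref{L-Ham} are continuous and, by Remark \ref{R-ode}, periodic. They are therefore bounded, and \eqref{decouple} gives \eqref{est}.

(iii) Such an eigenvector gives the hidden orbit $e^{-2Ks}X$. Conversely, let $X(\cdot)$ be a hidden orbit with $e^{2Ks}X(s)$ bounded. This function solves a linear equation with constant coefficients, so it is a trigonometric polynomial with values in $\V_+\setminus\{0\}$. Its mean value is nonzero and is the required eigenvector.
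\end{proof}

Part (iii) shows that, for constant coefficients, the definition of $\Sigma$ reduces to an eigenvector test of the known type \cite{Damm,ZZC}.

\subsection{The case of stationary ergodic coefficients}

We now drop the uniform estimate and determine $\cK$ itself.

\medskip\noindent\textbf{Assumption (E).} $(\Xi,\nu)$ is a standard Borel probability space with a jointly Borel, measure preserving, ergodic flow $(\tau_s)_{s\in\R}$. Each coefficient has the form $s\mapsto\Gamma(\tau_s\xi)$, where $\Gamma$ is Borel and $\xi\in\Xi$. The bounds in (H) and (PD) hold uniformly on $\Xi$.

\medskip
The point $\xi$ is a fixed parameter, and $\E$ does not average over it. For each $\xi$ we thus have a problem with deterministic coefficients, and a set $\cK(\xi)$. Examples are quasi-periodic coefficients with phase $\xi$, and coefficients read along a path $\xi$ of an irreducible finite Markov chain.

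By Remark \ref{R-ode}, the set of $\xi$ for which the state equation is $K$-stabilizable is Borel and invariant, so it has measure $0$ or $1$. On this set the Riccati solutions have the form $s\mapsto P_{K,\e}(\tau_s\xi)$, with $P_{K,\e}$ Borel, and they are defined for all $s\in\R$. A dot on a function on $\Xi$ denotes its derivative along the flow. We discard invariant null sets when convenient.

We say that a function $X$ on $\R$ \emph{has exponent} $\lambda$ if $s^{-1}\log|X(s)|\to\lambda$ both as $s\to\infty$ and as $s\to-\infty$. Define
\begin{align*}
\Sigma_\nu&=\{K:\ \text{for a.e.\ $\xi$, the pair $s\mapsto(\cL,\sQ)(\tau_s\xi)$ has a hidden orbit with exponent $-2K$}\},\\
K_\nu^*&=\sup\{K:\ \text{the state equation is $K$-stabilizable for a.e.\ }\xi\}.
\end{align*}

We use Oseledets' theorem in the following form \cite[Chapters 3--5]{Arnold}. Let $\cG$ be a bounded Borel map from $\Xi$ to the operators on $\V$, and let $\Psi_\xi$ be the evolution of $\dot X=\cG(\tau_s\xi)X$. On an invariant set of full measure there is a measurable splitting $\V=\bigoplus_\lambda O_\lambda(\xi)$, indexed by finitely many numbers that do not depend on $\xi$, with these properties.
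\begin{itemize}
\item A nonzero solution has exponent $\lambda$ if and only if it starts in $O_\lambda(\xi)$.
\item If $(X_i(s))_i$ is a basis of solutions with exponents $\lambda_i$, then the elements $Y_i(s)$ of the dual basis have exponents $-\lambda_i$.
\item The largest exponent equals $\inf_{T>0}T^{-1}\int\log|\Psi_\xi(T,0)|\dd\nu$.
\end{itemize}

A measurable function $f:\Xi\to(0,\infty)$ is \emph{tempered} if $s\mapsto f(\tau_s\xi)$ has exponent $0$ for a.e.\ $\xi$. The following criterion is well known.

\begin{lemma}\label{L-temp}
If $f(\xi)\le Cf(\tau_r\xi)$ for all $\xi$ and all $r\in[0,1]$, then $f$ is tempered. In particular, $1+\tr P_K$ is tempered for $K<K_\nu^*$.
\end{lemma}

\begin{proof}
The function $\log f-\log f\circ\tau_1$ is bounded above. So its forward and backward Birkhoff averages under $\tau_1$ converge a.e.\ in $[-\infty,\infty)$. The sums telescope, so the averages tend to $0$ in probability. Hence $j^{-1}\log f(\tau_j\xi)\to0$ a.e.\ as $j\to\pm\infty$. For $j\le s\le j+1$, use $C^{-1}f(\tau_j\xi)\le f(\tau_s\xi)\le Cf(\tau_{j+1}\xi)$. The last assertion follows from \eqref{back}.
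\end{proof}

The next lemma plays the role of an invariance principle for solutions with exponent $0$.

\begin{lemma}\label{L-mono}
Let $\Psi$ be as above. Let $\cC(\xi)\subset O_0(\xi)\cap\V_+$ be closed cones, different from $\{0\}$, with Borel graph and with $\Psi_\xi(s,0)\cC(\xi)=\cC(\tau_s\xi)$ for all $s\in\R$. Let $H:\Xi\to\V_+$ be Borel, and for $X\in\cC(\xi)$ put
\[
V(s)=\la H(\tau_s\xi),\Psi_\xi(s,0)X\ra .
\]
Suppose that all these functions are nonincreasing, or that all are nondecreasing. Then, for a.e.\ $\xi$, the cone $\cC'(\xi)=\{X\in\cC(\xi):V\text{ is constant}\}$ is different from $\{0\}$. The family $\cC'$ also has the other properties assumed of $\cC$.
\end{lemma}

\begin{proof}
Reversing time if necessary, we treat the nonincreasing case. The cone $\cC'(\xi)$ is defined by the linear conditions $V(-j)=V(j)$, $j\in\mathbb N$. So it is closed, has Borel graph, and is carried to $\cC'(\tau_s\xi)$ by $\Psi_\xi(s,0)$. The subsets of $\Xi$ used below are $\nu$-measurable because projections of Borel sets are.

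The set $\{\xi:\cC'(\xi)\ne\{0\}\}$ is invariant. Suppose that it is null. The unit vectors of $\cC(\xi)$ form a compact set, so for a.e.\ $\xi$ there is $j$ such that
\[
V(-j)-V(j)\ge|X|/j\qquad\text{for all }X\in\cC(\xi).
\]
Choose a set $\Xi'$ of positive measure on which one $j$ works and $H(\tau_{-j}\xi)$ is bounded. On $\Xi'$ we also have $V(-j)\le C|X|$. Consequently there is $c\in(0,1)$ such that, for any $\xi$ and $X\in\cC(\xi)$,
\begin{equation}\label{return}
V(s+j)\le(1-c)V(s-j),\qquad|\Psi_\xi(s,0)X|\le jV(s-j)\qquad\text{whenever }\tau_s\xi\in\Xi' .
\end{equation}
For a.e.\ $\xi$, the times $s\ge0$ with $\tau_s\xi\in\Xi'$ have positive density. For large $T$, the interval $[0,T]$ therefore contains at least $c'T$ such times at mutual distance at least $2j$, for some $c'>0$. By the first inequality in \eqref{return}, $V$ decays exponentially. By the second, $|\Psi_\xi(s,0)X|$ decays exponentially along a sequence $s\to\infty$. For $X\ne0$ this contradicts $X\in O_0(\xi)$.
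\end{proof}

We next show that an exponentially growing motion cannot be stabilized at arbitrarily small cost.

\begin{lemma}\label{L-grow}
Let $\xi$ belong to the invariant set given by Oseledets' theorem for $\cL$, and let the state equation at $\xi$ be $0$-stabilizable. If $X$ is a hidden orbit with exponent $\lambda>0$, then $\la P_0(\tau_1\xi),X(1)\ra>0$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\xi$. Take $X_i,Y_i,\lambda_i$ as in Oseledets' theorem for $\cL$. Choose $\e>0$ such that $4\e$ is smaller than every positive $\lambda_i$. In particular, $4\e<\lambda$.

Let $(x,v)$ be an admissible pair starting from $(1,\eta)$, and write $[x]=\sum_ia_iX_i$ with $a_i=\la Y_i,[x]\ra$. By \eqref{moment}, $\dot a_i=\la Y_i,F\ra$. If $\lambda_i>0$, then $a_i(s)\to0$ as $s\to\infty$, and we integrate this equation from $\infty$. If $\lambda_i\le0$, we integrate it from $1$. Since $|X_i(s)|\,|Y_i(r)|\le Ce^{\lambda_i(s-r)+\e(s+r)}$ for $r,s\ge1$, we get
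\[
\|x(s)\|^2\le Ce^{\e s}\Big(\|\eta\|^2+\int_1^se^{\e r}|F|\dd r+\int_s^\infty e^{-4\e(r-s)}e^{\e r}|F|\dd r\Big).
\]
Multiplying by $e^{-4\e s}$ and integrating gives
\[
\int_1^\infty e^{-4\e s}\|x\|^2\dd s\le C\Big(\|\eta\|^2+\int_1^\infty e^{-2\e r}\big(\|x\|\,\|v\|+\|v\|^2\big)\dd r\Big).
\]
By Young's inequality,
\begin{equation}\label{weak}
\int_1^\infty e^{-4\e s}\|x\|^2\dd s\le C\Big(\|\eta\|^2+\int_1^\infty\|v\|^2\dd s\Big).
\end{equation}

Suppose that $\la P_0(\tau_1\xi),X(1)\ra=0$, and write $X(1)$ as a finite sum of pairs $[\eta]$. By \eqref{value}, each of these $\eta$ has admissible controls $v_j$ with $\int_1^\infty\|v_j\|^2\dd s\to0$. At each time, the corresponding states converge in mean square to the state with $v=0$. Applying Fatou's lemma in \eqref{weak} and summing over $\eta$, we find $\int_1^\infty e^{-4\e s}\tr X\dd s<\infty$. This contradicts $\lambda>4\e$.
\end{proof}

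\begin{lemma}\label{L-stable}
Suppose that $0\notin\Sigma_\nu$, that the state equation is $0$-stabilizable for all $\xi$, and that $P_0$ is bounded on $\Xi$. Put $\Theta=\Theta(P_0)$. Then the largest exponent $\lambda$ of $\cL_\Theta$ is negative.
\end{lemma}

\begin{proof}
The generator $\cL_\Theta$ is bounded, so Oseledets' theorem applies to it. Put
\[
\cC(\xi)=\{X\in O_\lambda(\xi):\ \Phi_\Theta(s,0)X\in\V_+\text{ for all }s\in\R\}.
\]
These cones are closed, have Borel graph, and are carried into one another by $\Phi_\Theta$.

We claim that $\cC(\xi)\ne\{0\}$. With $X_i,Y_i,\lambda_i$ now belonging to $\cL_\Theta$,
\[
\Phi_\Theta(0,-T)X=\sum_i\la Y_i(-T),X\ra X_i(0),\qquad |Y_i(-T)|=e^{(\lambda_i+o(1))T}\quad(T\to\infty).
\]
So $|\Phi_\Theta(0,-T)|=e^{(\lambda+o(1))T}$. Put $I_T=\Phi_\Theta(0,-T)I$. Positivity and $-|X|I\le X\le|X|I$ give $|I_T|\ge c|\Phi_\Theta(0,-T)|$. Hence every limit point of $I_T/|I_T|$ lies in $O_\lambda(\xi)$. It lies in $\cC(\xi)$, because $\Phi_\Theta(s,0)I_T=\Phi_\Theta(s,-T)I\ge0$ for $s\ge-T$. This proves the claim.

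Let $X(\cdot)$ be a solution of $\dot X=\cL_\Theta X$ that starts in $\cC(\xi)\setminus\{0\}$, and put $V(s)=\la P_0(\tau_s\xi),X(s)\ra\ge0$. By \eqref{Ric2},
\[
\dot V=-\la\sQ+\Theta^\top\sR\Theta,X\ra\le0 .
\]
If $V$ is constant, then $X$ is a hidden orbit, by \eqref{same}.

If $\lambda>0$, then $V(s)\to0$ as $s\to-\infty$, so $V\equiv0$. This contradicts Lemma \ref{L-grow}. If $\lambda=0$, then by Lemma \ref{L-mono} we can choose $X$ with $V$ constant for a.e.\ $\xi$. This contradicts $0\notin\Sigma_\nu$.
\end{proof}

The next lemma removes the boundedness of the Riccati solution and treats an interval of weights at once.

\begin{lemma}\label{L-interval}
Let $K_0<K_\nu^*$ and $K_0\notin\Sigma_\nu$. There is $\delta>0$ such that $[K_0,K_0+\delta]\subset\cK(\xi)$ for a.e.\ $\xi$.
\end{lemma}

\begin{proof}
Assume $K_0=0$.

\emph{Step 1: an auxiliary problem.} Add a control $v'\in\R^n$ to the drift, and add $\|v'\|^2$ to $\ell$. That is, replace $\sB,\sD,\sR$ by
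\[
\widehat\sB^\iota=(\sB^\iota\ \ I),\qquad\widehat\sD^\iota=(\sD^\iota\ \ 0),\qquad\widehat\sR^\iota=\operatorname{diag}(\sR^\iota,I).
\]
This changes neither $(\cL,\sQ)$ nor $\Sigma_\nu$. For large $\alpha$, the control $(v,v')=(0,-\alpha x)$ is $0$-stabilizing, uniformly in $t$ and $\xi$. So the solution $\widehat P$ given by Lemma \ref{L-Ric} for this problem, with $K=\e=0$, is bounded on $\Xi$. Let $\widehat\Theta$ be its feedback, and let $\widehat\cL,\widehat\cN$ be the corresponding closed-loop operators. By Lemma \ref{L-stable}, the largest exponent of $\widehat\cL$ is negative.

The largest exponent of $\cG=\widehat\cL+\delta\widehat\cN+5\delta$ is an infimum of continuous functions of $\delta$. So it is negative for small $\delta>0$. Fix such a $\delta$ with $\delta<K_\nu^*$. If $K\ge0$ and $v$ is $K$-admissible, then $(v,0)$ is $0$-admissible for the auxiliary problem. So \eqref{value} gives, wherever the state equation is $\delta$-stabilizable,
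\begin{equation}\label{order}
0\le\widehat P\le P_K\le P_\delta\qquad\text{for all }K\in[0,\delta].
\end{equation}

\emph{Step 2: a bounded Lyapunov function.} Let $\Psi$ be the positive evolution generated by $\cG$, and put $H_0(\xi)=\int_0^\infty\Psi_\xi(s,0)^*I\dd s$. This is finite a.e., and it satisfies $\dot H_0+\cG^*H_0+I=0$. Since $\cG$ is bounded, $H_0\ge cI$, and so $\log\tr H_0$ is uniformly Lipschitz along the flow. By Lemma \ref{L-temp}, $\tr H_0$ is tempered. Hence
\[
q(\xi)=\int_{-\infty}^0e^{\delta r}\tr H_0(\tau_r\xi)\dd r
\]
is finite a.e. The Lipschitz bound gives $q\ge c\tr H_0$. Also $\dot q=\tr H_0-\delta q\ge-\delta q$, so $q$ is tempered. The function $H=H_0/q$ therefore satisfies
\begin{equation}\label{H}
cq^{-1}I\le H\le CI,\qquad\dot H+(\widehat\cL+\delta\widehat\cN)^*H\le-4\delta H .
\end{equation}

Let $x$ be the state of the auxiliary problem under a control $\widehat\Theta x+w$, and put $\widehat\sC=\sC+\widehat\sD\widehat\Theta$. By It\^o's formula,
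\begin{align*}
\frac{\mathrm d}{\mathrm ds}\la H,[x]\ra={}&\la\dot H+\widehat\cL^*H,[x]\ra+2\E\la Hx,\widehat\sB w\ra\\
&+\E\int\Big(2\la H^\circ\widehat\sC x,\widehat\sD w\ra+\la H^\circ\widehat\sD w,\widehat\sD w\ra\Big)\dd\pi .
\end{align*}
Apply Young's inequality for the bounded nonnegative forms $H$ and $H^\circ$. The terms containing $w$ are then at most $\delta\la H+\widehat\cN^*H,[x]\ra+C\|w\|^2$. By \eqref{H},
\begin{equation}\label{Hx}
\frac{\mathrm d}{\mathrm ds}\la H,[x]\ra\le-3\delta\la H,[x]\ra+C\|w\|^2 .
\end{equation}

\emph{Step 3: comparison.} Let $K\in[0,\delta]$, and let $(x,v)$ be generated from any initial pair by the feedback $\Theta(P_K)$ in the original problem. Then $x$ is also the state of the auxiliary problem under the control $(v,0)$, with the same running cost $\ell$. Put $w=(v,0)-\widehat\Theta x$ and
\[
V=e^{2Ks}\la P_K-\widehat P+\e H,[x]\ra .
\]
We differentiate $V$ using \eqref{square} for $P_K$, \eqref{square} for $\widehat P$, and \eqref{Hx}. The two terms $\ell$ cancel, and we obtain
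\[
e^{-2Ks}\dot V\le-2K\la\widehat P,[x]\ra-c\|w\|^2+\e\big((2K-3\delta)\la H,[x]\ra+C\|w\|^2\big).
\]
Fix $\e>0$ with $\e C\le c$. Then $\dot V\le-\e\delta e^{2Ks}\la H,[x]\ra$. By \eqref{order} and \eqref{H},
\[
\dot V\le-\beta(\tau_s\xi)V,\qquad e^{2Ks}\|x(s)\|^2\le Cq(\tau_s\xi)V(s),\qquad\text{where }\beta=\frac{c}{q\,(1+\tr P_\delta)} .
\]
The function $\beta$ is positive and bounded. By Birkhoff's theorem, $V$ decays exponentially for a.e.\ $\xi$. Since $q$ and $1+\tr P_\delta$ are tempered, $e^{2Ks}(1+|P_K|)^4\|x\|^2$ also decays exponentially. Lemma \ref{L-Ham}(ii) gives $K\in\cK(\xi)$. The exceptional set involves only $H_0$, $q$ and $P_\delta$, so it depends neither on $K$ nor on the initial pair.
\end{proof}

\begin{theorem}\label{T-ergodic}
Assume {\rm(H)}, {\rm(PD)} and {\rm(E)}. Then $\Sigma_\nu$ has at most $2n$ points, and for $\nu$-almost every $\xi$,
\[
\cK(\xi)=(-\infty,K_\nu^*)\setminus\Sigma_\nu .
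\]
For such $\xi$, every $K$ in this set and every initial pair, the solution of \eqref{Ham} is given by \eqref{decouple}, and Problem (MF-LQ) has the unique optimal control
\[
u^*=\sum_{\iota=1}^2\big(\Theta(P_K)^\iota-(R^\iota)^{-1}S^\iota\big)x^{(\iota)} .
\]
\end{theorem}

\begin{proof}
If $\Sigma_\nu$ had $2n+1$ points, some $\xi$ would have hidden orbits with $2n+1$ different exponents. This contradicts Lemma \ref{L-count}.

\emph{The weights in $\mathcal O:=(-\infty,K_\nu^*)\setminus\Sigma_\nu$.} For $K\in\mathcal O$, let $\delta_K$ be given by Lemma \ref{L-interval}, and let $\mathcal O'$ be the union of the open intervals $(K,K+\delta_K)$. Countably many of them cover $\mathcal O'$. The set $\mathcal O\setminus\mathcal O'$ is countable, because the open intervals attached to its points are pairwise disjoint. So countably many intervals $[K,K+\delta_K]$ cover $\mathcal O$, and $\mathcal O\subset\cK(\xi)$ for a.e.\ $\xi$. The formulas for the solution and for $u^*$ come from Lemma \ref{L-Ham}.

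\emph{The weights $K\ge K_\nu^*$.} Let $K_\nu^*$ be finite, and suppose that the state equation is $K_\nu^*$-stabilizable for a.e.\ $\xi$. By \eqref{tail} and Birkhoff's theorem, it is then $(K_\nu^*+\gamma)$-stabilizable for a.e.\ $\xi$ whenever
\[
0<2\gamma<\int(1+\tr P_{K_\nu^*,1})^{-1}\dd\nu .
\]
This contradicts the definition of $K_\nu^*$. So for a.e.\ $\xi$ the state equation is not $K_\nu^*$-stabilizable, and hence not $K$-stabilizable for any $K\ge K_\nu^*$. By Lemma \ref{L-Ham}(i), no such $K$ belongs to $\cK(\xi)$.

\emph{The weights $K\in\Sigma_\nu$ with $K<K_\nu^*$.} There are finitely many, so it suffices to treat one of them, say $K=0$. Put $\Theta=\Theta(P_0)$. The set $\Xi_0$ on which $\int_0^\infty|\Phi_\Theta(s,0)|\dd s<\infty$ is Borel and invariant. By the proof of Lemma \ref{L-Ham}(i), it contains every $\xi$ with $0\in\cK(\xi)$. Suppose that $\nu(\Xi_0)=1$. Then \eqref{G} with $t=0$ defines a Borel function $G:\Xi_0\to\V_+$.

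Let $\cC(\xi)$ consist of $0$ and the initial values of the hidden orbits with exponent $0$. Since $0\in\Sigma_\nu$, these cones satisfy the assumptions of Lemma \ref{L-mono} for the evolution generated by $\cL$. Along a hidden orbit, \eqref{Ric} gives
\[
\frac{\mathrm d}{\mathrm ds}\la P_0,X\ra=\la\Theta^\top\sR_{P_0}\Theta,X\ra\ge0 .
\]
Lemma \ref{L-mono}, with $H=P_0$, yields nonzero cones $\cC'(\xi)$ along whose orbits $\Theta X=0$. By \eqref{same}, these orbits also solve $\dot X=\cL_\Theta X$. So \eqref{G} gives
\[
\frac{\mathrm d}{\mathrm ds}\la G,X\ra=-\tr X<0
\]
along every nonzero one. This contradicts Lemma \ref{L-mono}, applied now to $\cC'$ and $H=G$. Hence $\nu(\Xi_0)=0$.
\end{proof}

We finish with four examples. In the first three we take $m=n$, $S=\bar S=0$, $\sC=\sD=0$ and $\sB=\sR=I$, so that $K^*=\infty$.

\begin{example}[The bound $2n$ is sharp]
Let $\sQ=0$. Let $\sA^1,\sA^2$ be constant diagonal matrices whose $2n$ diagonal entries $-\sigma_1,\dots,-\sigma_{2n}$ are distinct. The diagonal entries of a solution of $\dot X=\cL X$ are multiples of the functions $e^{-2\sigma_is}$, and a nonzero element of $\V_+$ has a nonzero diagonal entry. Hence $\Sigma=\{\sigma_1,\dots,\sigma_{2n}\}$ and $\cK=\cKu=\R\setminus\Sigma$. Taking $\Xi$ to be a single point, we also have $\Sigma_\nu=\Sigma$.
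\end{example}

\begin{example}[Every compact set occurs]\label{E-compact}
The empty set arises from $\sQ=I$. Let $\Lambda\subset\R$ be compact and nonempty, and let $(\sigma_j)_{j\ge1}$ be a sequence in $\Lambda$ whose set of cluster points is $\Lambda$. Take $n=1$, $\sA=(a,a)$ and $\sQ=(q,q)$. Here $a=-\sigma_j$ on $[j^2,(j+1)^2)$, $a=0$ on $[0,1)$, and $q$ is the indicator function of $\bigcup_j[j^2,j^2+1)$.

There are two kinds of limit systems. In the first, $q=1$ on some unit interval, and there is no hidden orbit. In the second, $q\equiv0$ and $a\equiv-\sigma$ with $\sigma\in\Lambda$; every such $\sigma$ occurs, and the hidden orbits are $e^{-2\sigma s}X(0)$. So $\Sigma=\Lambda$ and $\cKu=\R\setminus\Lambda$. Thus Theorem \ref{T-recurrent}(i) fails without an assumption on $\cH$.
\end{example}

\begin{example}[Solvability without a uniform estimate]\label{E-telegraph}
Take $n=1$, $\sQ=0$ and $\sA=(a,a)$, where $a$ is a path of the stationary Markov chain on $\{-1,1\}$ that switches at rate $1$. Then $\widetilde\kappa_1=\widetilde\kappa_2=-1$ almost surely, so the left side of \eqref{window} is empty.

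The hidden orbits are $X(0)\exp(2\int_0^sa)$, and they have exponent $0$ almost surely. So $\Sigma_\nu=\{0\}$. On the other hand, the chain follows any finite switching pattern, to any given accuracy, with positive probability. By ergodicity, almost surely every constant in $[-1,1]$ is a weak$^*$ limit of translates of $a$. Since $|a|\le1$, this gives $\Sigma=[-1,1]$. Therefore, almost surely,
\[
\cKu=\R\setminus[-1,1],\qquad\cK=\R\setminus\{0\}.
\]
For $0<|K|\le1$ the Hamiltonian system is uniquely solvable although \eqref{est} fails.
\end{example}

\begin{example}[The example of \cite{WXY}]
In \cite[Example 3.1]{WXY} there are no jumps, $n=m=d=1$, all six weights equal $1$, and
\[
A=-(a+2\rho),\quad B=-(a+\tfrac32\rho),\quad\bar A=\bar B=a,\quad C_1=\bar C_1=D_1=\bar D_1=\sqrt{2(a+\rho)} .
\]
Here $\rho>0$ is a constant and $a(\cdot)>-\rho$ is bounded. We find $\kappa=\rho$, $\sA=(-\rho/2,-\rho/2)$, $\sC=0$ and $\sQ=0$. So $\Sigma=\{\rho/2\}$ and $K^*\ge\rho$, and Theorem \ref{T-general} gives
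\[
(-\infty,\rho)\setminus\{\rho/2\}\subset\cKu .
\]
It is stated in \cite{WXY} that, for a nonzero initial state, the system has no solution when $K\in[\rho/2,\rho)$. This holds only for $K=\rho/2$. The argument there takes $(y,z)=(0,0)$ to be the only solution of the backward equation, but for $K>\rho/2$ the pair $(e^{-(2K-\rho/2)s},0)$ is another solution in $L^{2,K}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Arnold} L. Arnold, \emph{Random Dynamical Systems}, Springer, Berlin, 1998.

\bibitem{Bou} P. Bougerol, \emph{Almost sure stabilizability and Riccati's equation of linear systems with random parameters}, SIAM J. Control Optim., 33 (1995), 702--717.

\bibitem{Damm} T. Damm, \emph{On detectability of stochastic systems}, Automatica, 43 (2007), 928--933.

\bibitem{DRK} T. S. Doan, M. Rasmussen and P. E. Kloeden, \emph{The mean-square dichotomy spectrum and a bifurcation to a mean-square attractor}, Discrete Contin. Dyn. Syst. Ser. B, 20 (2015), 875--887.

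\bibitem{DMS} V. Dragan, T. Morozan and A.-M. Stoica, \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}, 2nd ed., Springer, New York, 2013.

\bibitem{GT} G. Guatteri and G. Tessitore, \emph{Backward stochastic Riccati equations and infinite horizon L-Q optimal control with infinite dimensional state space and random coefficients}, Appl. Math. Optim., 57 (2008), 207--235.

\bibitem{HL} T. Hua and P. Luo, \emph{Infinite horizon McKean--Vlasov FBSDEs and applications to mean field control problems}, arXiv:2403.14396, 2024.

\bibitem{HLY} J. Huang, X. Li and J. Yong, \emph{A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon}, Math. Control Relat. Fields, 5 (2015), 97--139.

\bibitem{JONNF} R. Johnson, R. Obaya, S. Novo, C. N\'u\~nez and R. Fabbri, \emph{Nonautonomous Linear Hamiltonian Systems: Oscillation, Spectral Theory and Control}, Springer, Cham, 2016.

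\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.

\bibitem{MWY} H. Mei, Q. Wei and J. Yong, \emph{Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching}, arXiv:2501.00981, 2025.

\bibitem{SS} R. J. Sacker and G. R. Sell, \emph{A spectral theory for linear differential systems}, J. Differential Equations, 27 (1978), 320--358.

\bibitem{SY} J. Sun and J. Yong, \emph{Stochastic linear quadratic optimal control problems in infinite horizon}, Appl. Math. Optim., 78 (2018), 145--183.

\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, \emph{Stabilizability for mean-field stochastic linear systems}, arXiv:2612.42265, 2026.

\bibitem{WXY} Q. Wei, Y. Xu and Z. Yu, \emph{Infinite horizon mean-field linear quadratic optimal control problems with jumps and the related Hamiltonian systems}, arXiv:2311.07018, version of November 2023.

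\bibitem{WY} Q. Wei and Z. Yu, \emph{Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients}, SIAM J. Control Optim., 59 (2021), 2594--2623.

\bibitem{Yong} J. Yong, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations}, SIAM J. Control Optim., 51 (2013), 2809--2838.

\bibitem{ZZC} W. Zhang, H. Zhang and B.-S. Chen, \emph{Generalized Lyapunov equation approach to state-dependent stochastic stabilization/detectability criterion}, IEEE Trans. Automat. Control, 53 (2008), 1630--1642.

\end{thebibliography}
\end{document}
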